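\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

\title{\bf Gain Function Approximation and Feedback Particle Filtering\\ without a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

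\begin{document}
\maketitle

\begin{abstract}
The feedback particle filter needs a gain function computed from its particles. The usual gain solves a weighted Poisson equation, and its analysis rests on a Poincar\'e inequality and on independent samples. This paper replaces it by another solution of the same divergence equation, built from the moment map of the distribution. Three results are proved. First, for every cloud of particles not contained in a hyperplane, there is a Markov matrix with bandwidth $\epsilon$ and spectral gap exactly $\epsilon/(1+\epsilon)$, whose gain is affine equivariant and has the correct sign for linear sensors. Second, this gain converges weakly as $\epsilon\to0$ at any speed, provided the clouds converge in $W_2$ to a positive, locally H\"older density and the sensor is continuous with linear growth. Already in the plane, no algorithm for the usual gain has this property. Third, a time-discretized, unweighted filter based on the same construction converges in probability to the nonlinear filter, at a fixed time, at the rate $N^{-1/3+o(1)}$. This holds for a Lipschitz drift, additive and possibly zero noise, a scalar $C^3$ sensor with bounded derivatives, and any sub-Gaussian prior. The prior may have atoms or arbitrarily deep gaps between its modes.
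\end{abstract}

\section{Introduction}

The subject of this paper is the computation of the feedback gain in an unweighted particle filter. The signal and the observation are modeled by
\begin{subequations}\label{eq:model}
\begin{align}
\ud X_t&=a(X_t)\ud t+\sigma\ud B_t,\qquad X_0\sim p_0,\label{eq:signal}\\
\ud Z_t&=h(X_t)\ud t+\ud W_t .
\end{align}
\end{subequations}
Here $X_t\in\R^d$, $Z_t\in\R$, $\sigma$ is a constant matrix, and the standard Wiener processes $B,W$ are independent of each other and of $X_0$. One seeks the conditional law $\pi_t$ of $X_t$ given $\{Z_s:s\le t\}$.

The feedback particle filter (FPF) of Yang, Mehta and Meyn~\cite{YMM} represents $\pi_t$ by $N$ particles of equal weight. Each follows~\eqref{eq:signal} with an added control, a gain $\K$ times an innovation. If $\rho$ is the current density and $\hat h=\int h\rho$, the gain has to satisfy
\begin{equation}\label{eq:div}
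\int \K\cdot\nabla f\,\rho\ud x=\int(h-\hat h)f\,\rho\ud x,\qquad\forall f\in C_c^\infty(\R^d).
\end{equation}
The derivation of the filter uses only this equation~\cite{PRS}. The customary solution is $\K=\nabla\phi$, where $-\nabla\cdot(\rho\nabla\phi)=(h-\hat h)\rho$. We call it the \emph{Poisson gain}.

Taghvaei and Mehta~\cite{TM} approximated the Poisson gain without basis functions, by solving a fixed-point equation for a Markov matrix on the particles. In a scalar bimodal example they observed that this gain keeps the correct sign, while a Galerkin gain changes sign and sends particles astray. Bias and variance estimates appeared in~\cite{TMM}, for independent samples from a bounded perturbation of a Gaussian. Error estimates for a Hermite--Galerkin method based on a density estimate are given in~\cite{WSL}. For the closed loop, Pathiraja and Stannat~\cite{PS} proved propagation of chaos up to a stopping time, at a fixed bandwidth and without the Stratonovich correction. They left the joint limit in $N$ and the bandwidth open.

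Two hypotheses in the analysis of the gain fit the filter poorly. The particles of a filter are not independent. Also, the Poincar\'e constant is enormous or infinite for the multimodal distributions that motivate nonlinear filtering.

The contributions of this paper remove both hypotheses by choosing a different solution of~\eqref{eq:div}, called here the \emph{moment gain}.
\begin{enumerate}
\item We construct a Markov matrix whose spectral gap is the same for all clouds that span the space. For a linear sensor, the resulting gain has the correct sign at every particle, in every dimension (Theorem~\ref{thm:matrix}).
\item This gain converges weakly to the moment gain whenever the clouds converge in the Wasserstein distance $W_2$ to a positive, locally H\"older density and the bandwidth tends to zero. The sensor is continuous with linear growth. No independence and no relation between $N$ and the bandwidth is needed (Theorem~\ref{thm:gain}). For the Poisson gain such a theorem is impossible (Proposition~\ref{prop:poisson}).
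\item A time-discretized FPF based on the construction converges to $\pi_t$ at a polynomial rate, for Lipschitz $a$ and $C^3$ sensors with bounded derivatives. The bound depends on the prior only through a sub-Gaussian tail constant (Theorem~\ref{thm:filter}). It covers priors for which~\eqref{eq:div} has no solution at all.
\end{enumerate}

The construction rests on the moment measures of Cordero-Erausquin and Klartag~\cite{CK}. Fathi~\cite{Fathi} showed that the moment map yields a positive Stein kernel and a weighted Poincar\'e inequality with constant one. Cui, Tong and Zahm~\cite{CTZ} identified this kernel as an optimal Langevin preconditioner, and computed such preconditioners from a known density. Stability and semi-discrete approximation of moment measures are studied in~\cite{Klartag,BR}. Our balancing condition is an analogue, for arbitrary clouds, of Donaldson's balanced metrics~\cite{Donaldson}. The eigenvalue identity is the linear posterior mean of Diaconis and Ylvisaker~\cite{DY}, and a related spectral property of polytope graphs is due to Izmestiev~\cite{Izm}. To our knowledge, the resulting gain algorithm, its convergence and the filter are new.

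The paper is organized as follows. Sec.~\ref{sec:prelim} compares the two gains. Sec.~\ref{sec:gain} contains the approximation of the gain, and Sec.~\ref{sec:filter} the filter. All proofs are in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

A \emph{cloud} is a list of points $X^1,\dots,X^N\in\R^d$, with repetitions allowed. It is identified with its empirical measure.

\newP{Problem statement} From a cloud and the values $h(X^i)$, compute vectors $\K^1,\dots,\K^N$ with the following property. Whenever the clouds converge to $\rho$ in $W_2$,
\begin{equation}\label{eq:weak}
\frac1N\sum_{i=1}^N\K^i\cdot F(X^i)\longrightarrow\int\K\cdot F\,\rho\ud x,\qquad\forall F\in C_b(\R^d;\R^d),
\end{equation}
where $\K$ is a solution of~\eqref{eq:div}.

\medskip
The assumptions for this problem are:
\begin{itemize}
\item[(i)] {\bf Assumption A1:} The density $\rho$ is positive and locally H\"older continuous on $\R^d$, with finite second moment.
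\item[(ii)] {\bf Assumption A2:} The function $h$ is continuous and $|h(x)|\le C(1+|x|)$.
\end{itemize}

We first explain why the Poisson gain must be given up. Let $\gamma$ be the standard Gaussian density on $\R^2$. Let $\mathcal G$ be the class of densities $\gamma e^{-V}$ with $V\in C_b^2$. These satisfy A1 and also the hypotheses of~\cite{TM}. The proof of the next result is in Appendix~\ref{app:poisson}.

\begin{proposition}\label{prop:poisson}
Let $d=2$ and let $\K=\nabla\phi$ be the Poisson gain.
\begin{itemize}
\item[(i)] For $h(x)=x_1$, there is $\rho\in\mathcal G$ such that $\K\cdot\nabla h<0$ on a set of positive measure.
\item[(ii)] For $h(x)=x_2\sin x_1$, no rule that assigns vectors $\K^i$ to clouds satisfies~\eqref{eq:weak} for all $\rho\in\mathcal G$ and all sequences of clouds converging to $\rho$ in $W_2$.
\end{itemize}
\end{proposition}

\newP{The moment gain} A convex function $\psi:\R^d\to\R\cup\{+\infty\}$ is \emph{essentially continuous} if it is lower semicontinuous and equals $+\infty$ almost everywhere, for surface measure, on the boundary of $\{\psi<\infty\}$. Theorem~2 of~\cite{CK} states that every centered probability measure not carried by a hyperplane is the image of $e^{-\psi(y)}\ud y$ under $\nabla\psi$, for an essentially continuous convex $\psi$ that is unique up to translation.

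Let $m$ be the mean of $\rho$, and let $\psi_\rho$ be this function for $\rho(m+\cdot)$. Translate it so that $e^{-\psi_\rho}$ has mean zero, and let $U$ be the interior of $\{\psi_\rho<\infty\}$.

\begin{proposition}\label{prop:moment}
Assume A1 and A2. Then $m+\nabla\psi_\rho$ is a $C^1$ diffeomorphism of $U$ onto $\R^d$. Define
\[
S(m+\nabla\psi_\rho(y)):=D^2\psi_\rho(y),\qquad \cE(f,g):=\int\nabla f\cdot S\nabla g\,\rho\ud x,
\]
and $\cH:=\{f\in L^2(\rho)\cap H^1_{\rm loc}:\cE(f,f)<\infty\}$. There is a unique zero-mean $\phi\in\cH$ such that $\K:=S\nabla\phi$ solves~\eqref{eq:div}. Moreover $\K\in L^1(\rho)$, and $\K=SH$ if $h(x)=H\cdot x$.
\end{proposition}

This $\K$ is the moment gain, and $S$ is Fathi's Stein kernel. The proof is in Appendix~\ref{app:gain}.

\begin{example}
For a Gaussian with covariance $\Sigma$, the function $\psi_\rho$ is $\frac12y\cdot\Sigma y$ plus a constant. So $S=\Sigma$, and a linear sensor gives the Kalman gain $\Sigma H$. For $d=1$, equation~\eqref{eq:div} has only one solution in $L^1(\rho)$, so the moment gain is the usual one:
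\begin{equation}\label{eq:scalar}
\K(x)=\frac1{\rho(x)}\int_x^\infty(h-\hat h)\rho\ud z .
\end{equation}
\end{example}

\section{Moment Map Approximation of the Gain}\label{sec:gain}

\newP{Markov matrix} Consider a cloud that is not contained in a hyperplane. Let $m$, $\Sigma$ and $\hat h$ be its mean, its covariance and its average of $h$. Put $x_i=X^i-m$. Fix $\epsilon>0$ and write $\delta=\epsilon/(1+\epsilon)$. For $c\in\R^N$, define
\begin{equation}\label{eq:psi}
\psi(y)=\epsilon\log\sum_{j=1}^Ne^{(x_j\cdot y-c_j)/\epsilon},\qquad q_j(y)=e^{(x_j\cdot y-c_j-\psi(y))/\epsilon},\qquad\nu=e^{-\psi}.
\end{equation}
For each $y$, the numbers $q_j(y)$ form a probability vector on the particles. We write $\E_y$, $\Var_y$ and $\Cov_y$ for its moments. Call $c$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\int q_j\,\nu\ud y=\frac1N,\qquad j=1,\dots,N.
\end{equation}

\begin{algo}[Gain approximation]\label{alg:gain}\leavevmode
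\begin{enumerate}
\item Maximize the concave function $J(c)=\log\int e^{-\psi}\ud y-\frac1N\sum_jc_j$. Add a constant to $c$ so that $\int\nu=1$.
\item Set $T_{ij}=N\int q_iq_j\,\nu\ud y$.
\item Solve $\Phi=T\Phi+\delta\,(h(X^i)-\hat h)_{i\le N}$ for a zero-mean $\Phi\in\R^N$, by successive approximation.
\item Set $\K^i=\frac N\delta\int q_i(y)\Cov_y(x,\Phi)\,\nu(y)\ud y$.
\end{enumerate}
\end{algo}

Step 3 is the fixed-point equation of~\cite{TM} with a different matrix. The following theorem is proved in Appendix~\ref{app:matrix}.

\begin{theorem}\label{thm:matrix}
For every cloud not contained in a hyperplane and every $\epsilon>0$:
\begin{itemize}
\item[(i)] Step 1 yields a balanced $c$, and the balanced $\psi$ is unique up to translation. If the cloud is moved by an invertible map $x\mapsto Ax+x_0$ and the values $h(X^i)$ are kept, then $T$ is unchanged and $\K^i$ becomes $A\K^i$.
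\item[(ii)] $T$ is symmetric, positive semidefinite and doubly stochastic. Its norm on zero-mean vectors is exactly $1/(1+\epsilon)$, and $\sum_jT_{ij}x_j=x_i/(1+\epsilon)$.
\item[(iii)] With $\Var(h)$ denoting the empirical variance,
\[
\frac1N\sum_i\K^i=\frac1N\sum_i(h(X^i)-\hat h)X^i,\qquad\frac1N\sum_i|\K^i|\le\sqrt{\tr\Sigma\,\Var(h)} .
\]
\item[(iv)] If $h(x)=H\cdot x$, then $\K^i=S^iH$. The matrices $S^i$ are symmetric positive definite, do not depend on $H$, and have average $\Sigma$.
\end{itemize}
\end{theorem}

Thus the iteration in Step 3 contracts at a rate independent of $N$, $d$ and the cloud, and the average gain is the ensemble Kalman gain. From now on $\psi$ is translated so that $\nu$ has mean zero. For a cloud inside a hyperplane, the construction is carried out in the linear span of the $x_i$.

\newP{Convergence} A universal gap is easy to obtain by letting the chain jump to a uniformly chosen particle. Such a chain does not approximate a differential operator. The next theorem shows that $T$ does. Its proof is in Appendix~\ref{app:gain}.

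\begin{theorem}\label{thm:gain}
Assume A1 and A2. Take any sequence of clouds converging to $\rho$ in $W_2$, and any sequence of positive bandwidths $\epsilon_n\to0$. Then the output of Algorithm~\ref{alg:gain} satisfies~\eqref{eq:weak}, with $\K$ the moment gain. The balanced potentials satisfy $\nabla\psi_n\to\nabla\psi_\rho$ locally uniformly on $U$.
\end{theorem}

For independent samples from $\rho$, the hypothesis on the clouds holds almost surely. The reason for the contrast with Proposition~\ref{prop:poisson}(ii) is that the moment gain is an ordinary gradient in the variable $y$. In that variable the density is log-concave and cannot oscillate.

\section{The Filter}\label{sec:filter}

For a linear sensor, the flow of the moment gain $SH$ is the translation $y\mapsto y+sH$. The feedback can therefore be integrated exactly, however large the gain is. A nonlinear sensor is made linear by appending $h(x)$ to the state.

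Fix a horizon $t_f$ and an integer $n\ge2$. Let $\tau=t_f/n$, $t_k=k\tau$ and $\Delta Z_k=Z_{t_{k+1}}-Z_{t_k}$.

\begin{algo}[Filter]\label{alg:filter}
Draw $X_0^1,\dots,X_0^N$ independently from $p_0$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item Compute the balanced $\psi,q_i,\nu$ of the lifted cloud $(X_k^i,h(X_k^i))\in\R^{d+1}$, on the span $E$ of its centered points. Let $(m_k,\hat h_k)$ be its mean, and let $b$ be the orthogonal projection of the last coordinate vector on $E$. Put
\[
(\Psi(y),\Psi_h(y))=(m_k,\hat h_k)+\nabla\psi(y),\qquad\xi=\Delta Z_k-\hat h_k\tau .
\]
\item Independently for each $i$, draw $Y^i$ from the density $Nq_i\nu$. Then draw $\xi^i\in\R$ from the density proportional to $s\mapsto\exp\big(-\frac{s^2}{2\tau}-\psi(Y^i+(\xi-s)b)\big)$.
\item Set $X_k^{i+}=\Psi\big(Y^i+(\xi-\xi^i)b\big)$.
\item Obtain $X_{k+1}^i$ by running~\eqref{eq:signal} from $X_k^{i+}$ for time $\tau$, with independent noises.
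\end{enumerate}
If all particles coincide, Steps 1--3 leave them unchanged.
\end{algo}

Step 3 has the gain feedback form
\[
X_k^{i+}=\Psi(Y^i)+\bar\K^i\,(\xi-\xi^i),\qquad\bar\K^i=\int_0^1D\Psi\big(Y^i+s(\xi-\xi^i)b\big)\,b\ud s .
\]
The mean square distance from $\Psi(Y^i)$ to $X_k^i$, averaged over $i$, is $\delta\tr\Sigma$. Integration by parts shows that $\xi^i$ has the same conditional mean as $\tau(\Psi_h-\hat h_k)$ evaluated at the new point. So $\xi-\xi^i$ is an implicit version of the perturbed innovation $\ud Z-h(X^i)\ud t-\ud W^i$ of the stochastic FPF~\cite{Reich}. The draw of $\xi^i$ is the Gibbs step of the proximal sampler~\cite{LST}, in one dimension.

If $h(x)=H\cdot x$, affine invariance makes the lifting unnecessary. For a spanning cloud one may use the $\psi$ of Sec.~\ref{sec:gain} and $b=H$, and then $H\cdot\bar\K^i\ge0$. In the setting of Theorem~\ref{thm:gain}, the map in Step 3 converges to the exact flow of the moment gain.

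The assumptions for the filter are:
\begin{itemize}
\item[(iii)] {\bf Assumption A3:} The drift $a$ is globally Lipschitz. The sensor $h$ is $C^3$, with bounded derivatives of orders one to three. The constant matrix $\sigma$ is arbitrary.
\item[(iv)] {\bf Assumption A4:} The prior is a probability measure with $\int e^{\kappa|x|^2}\ud p_0\le2$ for some $\kappa>0$.
\end{itemize}
Let $\mu_k$ be the empirical measure of the $X_k^i$. The following theorem is proved in Appendix~\ref{app:filter}.

\begin{theorem}\label{thm:filter}
Assume A3 and A4, and let $\alpha\in(0,1)$. There is a constant $C$ such that, for all $N\ge1$, $n\ge2$, $\epsilon>0$ and every $1$-Lipschitz $f$ with $|f|\le1$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
|\mu_n(f)-\pi_{t_f}(f)|\le e^{C\sqrt{\log(Nn)}}\Big(\sqrt\tau+\frac1{\sqrt N\,\tau^{1/4}}+\frac{\sqrt\epsilon}\tau\Big).
\end{equation}
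The constant depends only on $\alpha,d,t_f,\kappa,|\sigma|,|a(0)|,|h(0)|$ and the bounds in A3. For $n=\lceil N^{2/3}\rceil$ and $\epsilon\le N^{-2}$, the right-hand side is $N^{-1/3+o(1)}$.
\end{theorem}

\begin{example}
The filtering example of~\cite{TM} has a static state, a linear sensor and the prior $\frac12N(-1,s^2)+\frac12N(1,s^2)$. For $h(x)=x$, formula~\eqref{eq:scalar} gives $\K(0)\ge\sqrt{\pi/2}\,s\,e^{1/(2s^2)}$. This exceeds $10^{20}$ for the value $s=0.1$ used there. For $s=0$ no gain exists, as one sees by taking $f$ in~\eqref{eq:div} equal to different constants near $\pm1$. The bound~\eqref{eq:rate} holds with a single constant for all $s\in[0,1]$.
\end{example}

\begin{remark}
The results have the following limits.
\begin{itemize}
\item The rate in Theorem~\ref{thm:filter} is slower than the $N^{-1/2}$ of importance sampling~\cite{BC}. As $\epsilon\to0$ with $N$ fixed, Step 3 sends particles to the positions of other particles, and acts like resampling.
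\item Nothing is claimed for $\tau\to0$ with $N$ and $\epsilon$ fixed.
\item For nonlinear $h$, the filter uses the gain of the lifted cloud, which need not be the gain of Theorem~\ref{thm:gain}.
\item Theorem~\ref{thm:gain} gives weak convergence, without a rate.
\item The concave maximization, the log-concave integrals and draws, and the signal transitions are assumed exact. Their cost is not analyzed.
\end{itemize}
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:poisson}}\label{app:poisson}

(i) Consider the polygonal path through $(-L,0)$, $(3,0)$, $(3,3)$, $(-3,3)$, $(-3,6)$, $(L,6)$. Let $\rho_0$ be the uniform density on its $\frac12$-neighborhood, convolved with a smooth, radial, log-concave bump of radius $\frac12$. Both factors satisfy a Poincar\'e inequality, hence so does $\rho_0$. By symmetry, $\int x_1\rho_0=0$.

The square $[-1,1]\times[2,4]$ cuts the support of $\rho_0$ into two parts. Choose $f\in C_c^\infty$ equal to $0$ on the part containing $(-L,0)$, equal to $1$ on the other part, and equal to a nonincreasing function of $x_1$ on the square. On the support, $\partial_2f=0$ and $\partial_1f\le0$. Fix $L$ so large that $\int x_1f\rho_0>0$.

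Let $\rho=(1-\eta)\rho_0+\eta\gamma\in\mathcal G$. The Poincar\'e inequalities of the two components give $|\int x_1u\rho|\le C\|\nabla u\|_{L^2(\rho)}$, with $C$ independent of $\eta\in(0,1)$. Taking $u=\phi$ shows $\|\nabla\phi\|_{L^2(\rho)}\le C$. Therefore~\eqref{eq:div} gives
\[
\int x_1f\rho=(1-\eta)\int\partial_1\phi\,\partial_1f\,\rho_0+O(\sqrt\eta).
\]
For small $\eta$ the integral on the right is positive. So $\partial_1\phi<0$ on a set of positive measure.

(ii) Let $r$ be the standard Gaussian density on $\R$, and let $p(z)=1+\frac12\sin z$. Let $r_n$ be the density proportional to $p(nz)r(z)$. Then $\rho_n(x)=r_n(x_1)r(x_2)$ belongs to $\mathcal G$ and converges to $\gamma$ in $W_2$. Its Poisson solution is $\phi_n=x_2v_n(x_1)$, where $-(r_nv_n')'/r_n+v_n=\sin$. With $F(x)=(0,\sin x_1)$,
\[
I_n:=\int\nabla\phi_n\cdot F\rho_n=\max_w\int(2w\sin z-w'^2-w^2)\,r_n\ud z .
\]
Let $I$ and $v$ be the value and the maximizer with $r$ in place of $r_n$. The function $v$ is not constant.

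Let $\beta>1$ be the average of $1/p$, and let $\chi$ be periodic with $1+\chi'=1/(\beta p)$. For $w\in C_c^\infty$, insert $w+n^{-1}\chi(nz)w'$ in the maximum. The resulting value tends to $\int(2w\sin z-\beta^{-1}w'^2-w^2)r$. Letting $w\to v$ in $H^1(r)$ gives
\[
\liminf I_n\ge I+(1-\beta^{-1})\int v'^2r>I .
\]
Suppose a rule as in the statement exists. For each $n$ there is then a cloud within $1/n$ of $\rho_n$ in $W_2$, for which the left side of~\eqref{eq:weak} is within $1/n$ of $I_n$. These clouds converge to $\gamma$, so $I_n\to I$. This is a contradiction.\qed

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

The origin is interior to the convex hull of the $x_j$, so $e^{-\psi}$ decays exponentially for every $c$. For $f\in\R^N$, differentiation of~\eqref{eq:psi} gives
\begin{equation}\label{eq:der}
\nabla\psi=\E_yx,\qquad D^2\psi=\epsilon^{-1}\Cov_y(x)\succ0,\qquad\nabla\E_yf=\epsilon^{-1}\Cov_y(x,f).
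\end{equation}
Let $\nu_c$ be $e^{-\psi}$ normalized to mass one. The Brascamp--Lieb inequality~\cite{BL} states that $\Var_{\nu_c}(u)\le\int\nabla u\cdot(D^2\psi)^{-1}\nabla u\ud\nu_c$. For $u=\E_yf$ it yields
\begin{equation}\label{eq:BL}
\Var_{\nu_c}(\E_yf)\le\frac1\epsilon\int\Cov_y(x,f)\cdot\Cov_y(x)^{-1}\Cov_y(x,f)\ud\nu_c\le\frac1\epsilon\int\Var_y(f)\ud\nu_c .
\end{equation}
The middle integrand is the variance of the linear regression of $f$ on $x$. Since all $q_j>0$, the last inequality is strict unless $f_j$ is an affine function of $x_j$.

(i) One has $\partial_jJ=\int q_j\ud\nu_c-1/N$. The second derivative of $J$ in the direction $f$ is the left side of~\eqref{eq:BL} minus its right side. Adding an affine function of $x_j$ to $c$ translates $\psi$, shifts it by a constant, and leaves $J$ unchanged. So $J$ is strictly concave on $\R^N$ modulo affine functions.

For existence it suffices to show that $J(tc)\to-\infty$ as $t\to\infty$, for each non-affine $c$. Subtract from $c$ an affine function that supports its convex envelope at the origin. Then $c\ge0$, $c\ne0$, and the origin lies in the convex hull of $\{x_j:c_j=0\}$. Hence $w(y)=\max_j(x_j\cdot y-c_j)$ is nonnegative. The potential of $tc$ is at least $t\,w(y/t)$. For $t\ge1$,
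\[
J(tc)\le d\log t+\log\int e^{-w}\ud y-\frac tN\sum_jc_j\longrightarrow-\infty .
\]
This proves existence and uniqueness. The balanced potential of the transformed cloud is $\psi(A^Ty)-\log|\det A|$, which gives the invariance.

(ii) Let $\langle f,g\rangle=\frac1N\sum_if_ig_i$. By~\eqref{eq:bal}, the symmetric matrix $T$ is stochastic, and
\begin{equation}\label{eq:forms}
\langle f,Tg\rangle=\int\E_yf\,\E_yg\ud\nu,\qquad\langle f,(I-T)g\rangle=\int\Cov_y(f,g)\ud\nu .
\end{equation}
So $T\succeq0$. For zero-mean $f$, inequality~\eqref{eq:BL} reads $\epsilon\langle f,Tf\rangle\le\langle f,(I-T)f\rangle$, which bounds the norm by $1/(1+\epsilon)$. Integration by parts gives
\[
\sum_jT_{ij}x_j=N\int q_i\nabla\psi\ud\nu=N\int\nabla q_i\ud\nu=\frac1\epsilon\Big(x_i-\sum_jT_{ij}x_j\Big).
\]
This is the eigenvalue identity, so the bound is attained. Together with~\eqref{eq:forms} it gives
\begin{equation}\label{eq:mass}
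\int\Cov_y(x)\ud\nu=\delta\Sigma,\qquad\int D^2\psi\ud\nu=\frac\Sigma{1+\epsilon}.
\end{equation}

(iii) The average of the $\K^i$ is $\delta^{-1}\langle x,(I-T)\Phi\rangle=\langle x,h-\hat h\rangle$. By (ii), the fixed-point equation and Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
\langle\Phi,\Phi\rangle\le\frac1\delta\int\Var_y(\Phi)\ud\nu=\langle h-\hat h,\Phi\rangle\le\Var(h).
\end{equation}
Now use $|\Cov_y(x,\Phi)|^2\le\tr\Cov_y(x)\,\Var_y(\Phi)$ and~\eqref{eq:mass}.

(iv) By (ii), $\Phi_i=H\cdot x_i$. Hence $S^i=\frac N\delta\int q_i\Cov_y(x)\ud\nu$, and~\eqref{eq:mass} gives its average.\qed

\section{Proofs of Proposition~\ref{prop:moment} and Theorem~\ref{thm:gain}}\label{app:gain}

We may assume that $\rho$ has mean zero. Put $\nu_\rho=e^{-\psi_\rho}$.

\newP{Step 0. Regularity} Let $u$ be the Legendre transform of $\psi_\rho$. It is finite $\rho$-a.e., hence everywhere. For a Borel set $A$, the image $\partial u(A)$ agrees up to a null set with $\{y\in U:\nabla\psi_\rho(y)\in A\}$. Also $\psi_\rho(y)=x\cdot y-u(x)$ for $y\in\partial u(x)$. Therefore
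\[
\det D^2u=\rho\,e^{x\cdot\nabla u-u}
\]
in the sense of Alexandrov, and the right side is locally bounded away from $0$ and $\infty$.

By~\cite{Caf}, the set on which $u$ equals a supporting affine function is then a single point or has no extreme points. In the second case it contains a line. This would confine $\partial u(\R^d)$ to a hyperplane, which is impossible. So $u$ is strictly convex. Caffarelli's interior estimates (see~\cite{Fig}) give $u\in C^{1,\alpha}_{\rm loc}$. The right side is then locally H\"older, and the same theory gives $u\in C^2$. Thus $D^2u\succ0$, and $\nabla u$ is a $C^1$ diffeomorphism onto $U$ with inverse $\nabla\psi_\rho$.

\medskip
Now take clouds and bandwidths as in Theorem~\ref{thm:gain}. Such sequences exist for every $\rho$ satisfying A1. Their objects carry the subscript $n$.

\newP{Step 1. The potentials converge} Let $\bar\mu_n$ be the image of $\nu_n$ under $\nabla\psi_n$. By~\eqref{eq:bal} and~\eqref{eq:mass}, its squared $W_2$ distance from the centered cloud is at most $\delta_n\tr\Sigma_n$. So $\bar\mu_n\to\rho$ in $W_2$. For large $n$, the quantity $\int|\partial_\theta\nu_n|=\int|\theta\cdot x|\ud\bar\mu_n$ is therefore bounded above and away from zero, uniformly over unit vectors $\theta$.

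An isotropic log-concave density $g$ obeys the standard bounds $c1_{|y|\le c}\le g\le Ce^{-c|y|}$, with constants depending only on $d$ (see~\cite{LV}). Hence $\int|\partial_\theta g|=2\int_{\theta^\perp}\max_tg(z+t\theta)\ud z$ is bounded above and away from zero. By scaling, $\int|\partial_\theta\nu_n|$ is comparable to $|\Cov(\nu_n)^{-1/2}\theta|$. It follows that the $\nu_n$ obey the same pointwise bounds, with constants independent of $n$.

Along a subsequence, $\nu_n$ thus converges a.e.\ and in $L^1$ to a centered density $e^{-\psi_\infty}$, with $\psi_\infty$ convex and lower semicontinuous. In the interior of $\{\psi_\infty<\infty\}$, the $\psi_n$ converge locally uniformly and their gradients converge a.e. So $\nabla\psi_\infty$ maps $e^{-\psi_\infty}$ to $\rho$.

By Cauchy--Schwarz, $\int_A|\nabla\nu_n|\le C\nu_n(A)^{1/2}$ for every Borel set $A$. Vitali's theorem shows that $\nabla\nu_n$ converges in $L^1$. Hence $e^{-\psi_\infty}\in W^{1,1}(\R^d)$, and its trace on the boundary of its support vanishes. This means that $\psi_\infty$ is essentially continuous. By the uniqueness in~\cite{CK}, $\psi_\infty=\psi_\rho$, and the whole sequence converges.

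Since $\psi_\rho$ is $C^2$ on $U$, convexity gives $\nabla\psi_n\to\nabla\psi_\rho$ locally uniformly, and $D^2\psi_n\to D^2\psi_\rho$ weakly as measures on $U$. By~\eqref{eq:mass},
\begin{equation}\label{eq:trS}
\int\tr S\,\rho\ud x=\int\tr D^2\psi_\rho\ud\nu_\rho<\infty .
\end{equation}

\newP{Step 2. The Hessians are tight} We claim that for each $\eta>0$ there is a compact $U_0\subset U$ with
\begin{equation}\label{eq:tight}
\limsup_n\int_{\R^d\setminus U_0}\tr D^2\psi_n\ud\nu_n\le\eta .
\end{equation}
Let $V(x)=x\,\chi(|x|/R)$, where $\chi$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then $DV$ is symmetric, $DV\succeq0$, and $DV=I$ for $|x|\ge2R$. Integrating by parts,
\[
\int_{|\nabla\psi_n|\ge2R}\tr D^2\psi_n\ud\nu_n\le\int\nabla\cdot\big(V(\nabla\psi_n)\big)\ud\nu_n\le\int_{|x|>R}|x|^2\ud\bar\mu_n .
\]
The right side is at most $\eta$ for large $R$, uniformly in $n$.

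Let $U_0\subset U$ be a closed $r$-neighborhood of the compact set $\{|\nabla\psi_\rho|\le2R\}$. For $|x|\le2R$, consider $y\mapsto\psi_\rho(y)-x\cdot y$ on the sphere of radius $r$ about its minimizer. It exceeds its minimum there by a margin that is uniform in $x$. So for large $n$, the only critical point of $\psi_n(y)-x\cdot y$ lies in $U_0$. Thus $\{|\nabla\psi_n|\le2R\}\subset U_0$, which proves~\eqref{eq:tight}.

\newP{Step 3. The chain is local} Write $\Psi_n(y)=m_n+\nabla\psi_n(y)$ and $\zeta=x-\nabla\psi_n(y)$. From~\eqref{eq:psi},
\[
\epsilon_n\log\E_ye^{t\cdot\zeta/\epsilon_n}=\psi_n(y+t)-\psi_n(y)-t\cdot\nabla\psi_n(y).
\]
Fix a compact $U_0\subset U$ and $\eta>0$. By Step 1 there is $r>0$ such that the right side is at most $\eta r$ for $|t|=r$, $y\in U_0$ and large $n$. Chernoff's bound gives
\[
\E_y1_{|\zeta|_\infty>s}\le2d\,e^{-(s-\eta)r/\epsilon_n},\qquad s>\eta,\quad y\in U_0 .
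\]
This has two consequences. First, $\E_yF(X)\to F(\nabla\psi_\rho(y))$ locally uniformly on $U$, for $F\in C_b$. Second, for $f\in C_c^\infty$ let
\[
f_y=f(X)-f(\Psi_n(y))-\nabla f(\Psi_n(y))\cdot\zeta ,
\]
so that $|f_y|\le C\min(|\zeta|,|\zeta|^2)$. Then
\begin{equation}\label{eq:lind}
\frac1{\delta_n}\int\E_yf_y^2\ud\nu_n\to0 .
\end{equation}
Indeed, the part with $y\notin U_0$ is at most $C\eta+o(1)$ by~\eqref{eq:tight}. The part with $|\zeta|_\infty\le2\eta$ is at most $C\eta^2$ by~\eqref{eq:mass}. The rest tends to zero by the tail bound.

\newP{Step 4. Passage to the limit} Put $u_n(y)=\E_y\Phi$. It has zero mean under $\nu_n$, and is bounded in $L^2(\nu_n)$ by~\eqref{eq:energy}. For every bounded vector field $w$, equations~\eqref{eq:der} and~\eqref{eq:energy} with Cauchy--Schwarz give
\begin{equation}\label{eq:dual}
\int|w\cdot\nabla u_n|\ud\nu_n\le C\Big(\int w\cdot D^2\psi_n\,w\ud\nu_n\Big)^{1/2}.
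\end{equation}
In particular $\nabla u_n$ is bounded in $L^1(\nu_n)$, and its mass is tight in $U$ by~\eqref{eq:tight}. Along a subsequence, $u_n$ converges weakly in $L^2_{\rm loc}(U)$ to a zero-mean $u_\infty\in L^2(\nu_\rho)$, and $\nabla u_n$ converges to $\nabla u_\infty$ weakly as measures.

Pass to the limit in~\eqref{eq:dual} for $w\in C_c(U;\R^d)$. The Riesz representation theorem shows that $\nabla u_\infty$ is a function with
\[
\int\nabla u_\infty\cdot(D^2\psi_\rho)^{-1}\nabla u_\infty\ud\nu_\rho<\infty .
\]
Hence $\phi:=u_\infty\circ(\nabla\psi_\rho)^{-1}$ is a zero-mean element of $\cH$, and $\nabla u_\infty=(S\nabla\phi)\circ\nabla\psi_\rho$. By~\eqref{eq:trS}, $S\nabla\phi\in L^1(\rho)$. Step 3 and tightness now give
\[
\frac1N\sum_i\K^i\cdot F(X^i)=(1+\epsilon_n)\int\nabla u_n\cdot\E_yF(X)\ud\nu_n\longrightarrow\int S\nabla\phi\cdot F\,\rho\ud x .
\]
For $f\in C_c^\infty$, the fixed-point equation and~\eqref{eq:forms} give
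\[
\langle h-\hat h,f\rangle=(1+\epsilon_n)\int\nabla u_n\cdot\nabla f(\Psi_n)\ud\nu_n+\frac1{\delta_n}\int\Cov_y(\Phi,f_y)\ud\nu_n .
\]
The last term tends to zero by~\eqref{eq:energy} and~\eqref{eq:lind}. In the limit, $S\nabla\phi$ solves~\eqref{eq:div}.

\newP{Step 5. Uniqueness} The space $C_c^\infty$ is dense in $\cH$ for the norm $(\|f\|_{L^2(\rho)}^2+\cE(f,f))^{1/2}$. To see this, truncate $f$, multiply by a cutoff $\chi_R$ with $|\nabla\chi_R|\le C/R$, and mollify. By~\eqref{eq:trS}, the term containing $\nabla\chi_R$ has energy at most $C\|f\|_\infty^2/R^2$.

The difference of two solutions is $\cE$-orthogonal to $C_c^\infty$. It therefore has zero energy, and it vanishes because its mean is zero. So $\phi$ is unique and the whole sequence converges in Step 4.

Finally, for $f\in C_c^\infty$ one has $\int S\nabla f\,\rho=\int\nabla(f\circ\nabla\psi_\rho)\ud\nu_\rho=\int xf\rho$. Thus $\phi=H\cdot x$ when $h(x)=H\cdot x$.\qed

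\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Let $\eta$ be the bracket in~\eqref{eq:rate}. Put $M=A\sqrt{\log(Nn)}$, where $A\ge2$ is a constant fixed in Step 2. After that step, constants may depend on $A$. The claim is trivial when the right side of~\eqref{eq:rate} is at least $2$. So we may assume $M\sqrt\tau\le1$ and $\epsilon\le\tau$.

\newP{Step 1. Changes of measure} Let $\PP$ be the law of~\eqref{eq:model}. Let $\PP'$ be the law obtained by replacing $h(X_t)$ with $h(X_{t_k})$ on $[t_k,t_{k+1})$. By Girsanov's theorem, the relative entropy of the two laws of $(X,Z)$ is
\[
\tfrac12\sum_k\int_{t_k}^{t_{k+1}}\E|h(X_t)-h(X_{t_k})|^2\ud t\le C\tau .
\]
Their total variation distance is thus at most $C\sqrt\tau$. Let $\pi'$ be the filter at time $t_f$ under $\PP'$. Testing $f(X_{t_f})-\pi'(f)$ against the sign of $\pi_{t_f}(f)-\pi'(f)$ under both laws gives
\begin{equation}\label{eq:frozen}
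\E_\PP|\pi_{t_f}(f)-\pi'(f)|\le C\sqrt\tau .
\end{equation}

Let $G_k(v)=\exp(v\Delta Z_k-v^2\tau/2)$. For $k\le l\le n$ and fixed $Z$, define
\[
w_{k,l}(x)=\E\Big[f(X_{t_n})\prod_{l\le j<n}G_j(h(X_{t_j}))\ \Big|\ X_{t_k}=x\Big],
\]
where the expectation is over the signal only. This function depends only on the increments of $Z$ after $t_l$. Bayes' formula reads $\pi'(f)=\Gamma(f)/\Gamma(1)$, with $\Gamma(f)=p_0(w_{0,0})$.

Let $\tilde\PP$ be the law under which $Z$ is a Wiener process and the algorithm is run on it. Let $\cF_k$ be generated by $Z$ up to time $t_k$ and by the particles up to step $k$. Put
\[
\Lambda_k=\prod_{j<k}G_j(\hat h_j),\qquad\ud\QQ=\Lambda_n\ud\tilde\PP .
\]
Under $\QQ$, the variable $\xi$ of step $k$ is $N(0,\tau)$ and independent of $\cF_k$. On $\cF_n$ one also has $\ud\PP'=\Gamma(1)\ud\tilde\PP$.

We use the following description of one step. Choose $i$ uniformly, and write
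\[
Y=Y^i,\qquad\tilde Y=Y+\xi b,\qquad Y'=\tilde Y-\xi^ib .
\]
Given $\cF_k$ and $\xi$, the law of $Y$ is $\nu$, and the conditional mean of $X_k^i$ given $Y$ is $\Psi(Y)$. Under $\QQ$ and given $\cF_k$, the variable $\xi^i$ is a fresh draw from the law of $\xi$ given $\tilde Y$. Therefore
\begin{equation}\label{eq:gibbs}
(\tilde Y,Y')\text{ and }(\tilde Y,Y)\text{ have the same law under }\QQ\text{, given }\cF_k .
\end{equation}

\newP{Step 2. A good event} Let $V_t(x)=\exp(\kappa e^{-\lambda t}(1+|x|^2))$, and let $P_\tau$ be the transition operator of the signal. For large $\lambda$, It\^o's formula gives $P_\tau V_{t+\tau}\le V_t$. The function $V_t$ is convex. By~\eqref{eq:gibbs} and Jensen's inequality, the update does not increase its $\QQ$-expected empirical mean. Hence
\begin{equation}\label{eq:lyap}
\E_\QQ\,\mu_k(V_{t_k})\le2e^\kappa,\qquad k\le n .
\end{equation}
Let $\theta$ be the first $k$ at which $\Lambda_k>A$ or $\max_i|X_k^i|>M$. Define
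\begin{align*}
\cA_l&=\big\{|Z_{t_j}-Z_{t_i}|\le A\min(1,M\sqrt{t_j-t_i})\text{ for all }l\le i\le j\le n\big\},\\
\Omega_0&=\cA_0\cap\{\theta>n\}\cap\{\Lambda_n\ge1/A\}.
\end{align*}

By~\eqref{eq:lyap}, the $\QQ$-probability that some $|X_k^i|$ exceeds $M$ is at most $CNn\,e^{-cM^2}$. Also $\E_\QQ\sum_k\hat h_k^2\tau\le C$. So $\max_k|\log\Lambda_k|$ and $\max_k|Z_{t_k}-Z_0|$ have bounded $\QQ$-expectations, by Doob's inequality. Outside an event of probability $Cn^2e^{-M^2/2}$, the sum of the variables $\xi$ between any $t_i$ and $t_j$ is at most $M\sqrt{t_j-t_i}$ in absolute value. Finally, $|\hat h_k|\le CM$ for $k<\theta$. We can therefore fix $A$, independently of $N$, $n$ and $\epsilon$, so that
\begin{equation}\label{eq:good}
\QQ(\Omega_0)\ge1-\alpha/2 .
\end{equation}

\newP{Step 3. The functions $w_{k,l}$} For locally Lipschitz $u$, let $\|u\|=\operatorname{ess\,sup}\,(|u|+|\nabla u|)e^{-c_0|x|}$. The constant $c_0$ is given by the next lemma, which uses Clark's summation by parts (see~\cite{BC}).

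\begin{lemma}\label{lem:back}
There are $c_0$ and $C$ such that, on $\cA_l$ and for $k\le l\le l'\le n$,
\[
\|w_{k,l}\|\le C,\qquad\|w_{k,l}-w_{k,l'}\|\le CM\sqrt{t_{l'}-t_l}.
\]
\end{lemma}

\begin{proof}
Start the signal from $x$ at time $t_k$, and let $\ell_{l,l'}(x)=\sum_{l\le j<l'}\log G_j(h(X_{t_j}))$. Put $z(t)=Z_{t_{l'}}-Z_{t_{j+1}}$ on $(t_j,t_{j+1}]$. Then
\[
\ell_{l,l'}=h(X_{t_l})(Z_{t_{l'}}-Z_{t_l})+\int_{t_l}^{t_{l'}}z(t)\ud h(X_t)-\frac\tau2\sum_{l\le j<l'}h(X_{t_j})^2 .
\]
Here $\ud h(X_t)=\mathcal Lh\ud t+\nabla h\cdot\sigma\ud B_t$, where $\mathcal L$ is the generator of the signal. By A3, $|\mathcal Lh|+|\nabla\mathcal Lh|\le C(1+|x|)$. The noise is additive, so $X_t$ is $C$-Lipschitz in $x$ pathwise, and $\sup_t|X_t|\le C(1+|x|+\sup_t|B_t|)$.

Let $\Delta=\min(1,M\sqrt{t_{l'}-t_l})$. On $\cA_l$, the increments of $Z$ above are at most $A\Delta$. For each fixed $p$ and $|x-x'|\le1$, the following bounds hold in $L^p$ of the signal:
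\begin{gather*}
\|e^{\ell_{l,l'}(x)}\|_p\le Ce^{C|x|},\qquad\|\ell_{l,l'}(x)\|_p\le C\Delta(1+|x|^2),\\
\|\ell_{l,l'}(x)-\ell_{l,l'}(x')\|_p\le C\Delta(1+|x|)|x-x'| .
\end{gather*}
For the first, drop the negative quadratic term and note that the stochastic integral has a bounded integrand. The others follow from the Burkholder--Davis--Gundy inequality. Now
\[
w_{k,l}=\E\big[f(X_{t_n})e^{\ell_{l,n}}\big],\qquad w_{k,l}-w_{k,l'}=\E\big[f(X_{t_n})e^{\ell_{l',n}}(e^{\ell_{l,l'}}-1)\big].
\]
The claims follow from H\"older's inequality and $|e^s-e^t|\le|s-t|(e^s+e^t)$.
\end{proof}

\newP{Step 4. One step of the filter} Let $g(v)=\exp(v\xi-v^2\tau/2)$, so that $G_k(h)=G_k(\hat h_k)\,g(h-\hat h_k)$. For a function $u$, put
\[
F(y)=(P_\tau u)(\Psi(y)),\qquad v(y)=\Psi_h(y)-\hat h_k=b\cdot\nabla\psi(y),
\]
and define
\[
R_k(u)=\mu_{k+1}(u)-\nu\big(g(v)F\big),\qquad D_k(u)=\nu\big(g(v)F\big)-\mu_k\big(g(h-\hat h_k)P_\tau u\big).
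\]
Below, $\omega$ stands for $\exp(CM+C|\xi|/\sqrt\tau)$, with a constant that may change from line to line.

\begin{lemma}\label{lem:step}
On $\{k<\theta\}$, for every deterministic $u$ with $\|u\|\le1$,
\[
\E_\QQ[R_k(u)\mid\cF_k]=0,\qquad\E[R_k(u)^2\mid\cF_k,\xi]\le\omega\Big(\tau^2+\frac{\sqrt\tau}N\Big),\qquad|D_k(u)|\le\omega\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
The map $\Psi$ takes values in the ball of radius $M$. On this ball $u$, $P_\tau u$ and their gradients are at most $e^{CM}$. The lifted cloud has diameter at most $CM$. So $|\nabla\psi|\le CM$, and $\int\tr D^2\psi\ud\nu\le CM^2$ by~\eqref{eq:mass}. It follows that $\nu(y+sb)\le e^{CM|s|}\nu(y)$, and that
\begin{equation}\label{eq:BV}
\int|\nabla\psi(y+sb)-\nabla\psi(y)|\ud\nu\le CM^2|s|e^{CM|s|},\qquad\int|\partial_b^2\nu|\ud y\le CM^2 .
\end{equation}
These two bounds take the place of any regularity of the distribution of the particles.

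\emph{The term $D_k$.} By~\eqref{eq:mass}, the mean distance between the lifted particle and $(\Psi(Y),\Psi_h(Y))$ is at most $CM\sqrt\epsilon$. The function $(x,z)\mapsto g(z-\hat h_k)P_\tau u(x)$ is $\omega$-Lipschitz on the convex hull of the lifted cloud. This gives the bound on $D_k$.

\emph{The mean of $R_k$.} All expectations in the rest of the proof are conditional on $\cF_k$, and averages over $\xi$ are under $\QQ$. One has $\E[\mu_{k+1}(u)\mid\xi]=\E[F(Y')\mid\xi]$. By~\eqref{eq:gibbs}, $\E F(Y')=\nu(F)$. Since $\E g(v)=1$ for each $v$, the first claim follows.

Let $\bar F(y)=\E[F(Y')\mid\tilde Y=y]$. Given $\tilde Y$, the variable $Y'$ is independent of $\xi$. Taylor's formula, the identity $\partial_b\nu=-v\nu$ and~\eqref{eq:BV} give
\[
\E[F(Y')\mid\xi]=\int\bar F(y)\,\nu(y-\xi b)\ud y=\nu(\bar F)+\xi\,\nu(v\bar F)+O(e^{CM}\xi^2).
\]
Averaging over $\xi$ shows that $\nu(\bar F)=\nu(F)+O(e^{CM}\tau)$.

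The law of $\tilde Y$ is within $CM\sqrt\tau$ of $\nu$ in total variation. By~\eqref{eq:gibbs} and~\eqref{eq:BV}, $\E|v(\tilde Y)-v(Y')|\le CM^2\sqrt\tau$. So each of the quantities
\[
\nu(v\bar F),\qquad\E[v(\tilde Y)F(Y')],\qquad\E[v(Y')F(Y')]=\nu(vF)
\]
differs from the next by at most $e^{CM}\sqrt\tau$. Finally, $g(v)=1+v\xi+O(\omega\tau)$. Altogether,
\[
|\E[R_k(u)\mid\xi]|\le\omega\tau .
\]

\emph{The variance of $R_k$.} Since $\psi$ is $CM$-Lipschitz and $M\sqrt\tau\le1$, the conditional density of $\xi^i$ is at most $Ce^{CM|s|}$ times the $N(0,\tau)$ density. By~\eqref{eq:BV}, $\E[|\Psi(Y')-\Psi(Y)|\mid\xi]\le\omega\sqrt\tau$. Since $\epsilon\le\tau$, the mean of $|X_k^{i+}-X_k^i|$ obeys the same bound.

On the ball, $|u(x)-u(x')|^2\le e^{CM}|x-x'|$. The signal step changes $u$ by at most $e^{CM}\tau$ in mean square. Given $\xi$, the particles move independently, so
\[
\Var(\mu_{k+1}(u)\mid\xi)\le\frac1{N^2}\sum_i\E\big[|u(X_{k+1}^i)-u(X_k^i)|^2\mid\xi\big]\le\frac{\omega\sqrt\tau}N.\qedhere
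\]
\end{proof}

Under $\tilde\PP$ and on $\{k<\theta\}$, the variables $\Lambda_{k+1}$ and $e^{C|\xi|/\sqrt\tau}$ have bounded conditional moments of every order. Lemma~\ref{lem:step} therefore shows that $1_{k<\theta}\Lambda_{k+1}R_k(u)$ is a $\tilde\PP$-martingale difference, with
\begin{equation}\label{eq:md}
\tilde\E\,|1_{k<\theta}\Lambda_{k+1}R_k(u)|^2\le e^{CM}\|u\|^2\,\tau\eta^2 .
\end{equation}

\newP{Step 5. Summation} Since $w_{k,k}=G_k(h)P_\tau w_{k+1,k+1}$ and $w_{n,n}=f$,
\begin{equation}\label{eq:tele}
\Lambda_n\mu_n(f)-\Gamma(f)=(\mu_0-p_0)(w_{0,0})+\sum_{k<n}\Lambda_{k+1}(D_k+R_k)(w_{k+1,k+1}).
\end{equation}
We bound each part in $L^1(\tilde\PP)$ on $\Omega_0$. The initial particles are independent of $Z$, so the first term contributes at most $CN^{-1/2}$. The bound on $D_k$ is pathwise and uniform in $u$, so these terms contribute at most $e^{CM}n\sqrt\epsilon$.

The functions inside $R_k$ depend on future observations, and we separate this dependence dyadically. Let $r^*=\lceil\log_2n\rceil$. Let $l_r(k)$ be the smaller of $n$ and the least multiple of $2^r$ exceeding $k$. Then
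\[
w_{k+1,k+1}=w_{k+1,n}+\sum_{r<r^*}\big(w_{k+1,l_r(k)}-w_{k+1,l_{r+1}(k)}\big).
\]
The functions $w_{k+1,n}$ are deterministic. By~\eqref{eq:md}, their total contribution is at most $e^{CM}\eta$.

Fix $r<r^*$. The indices $k$ split into at most $2n/2^r$ blocks of length at most $2^r$. On each block, $l=l_r(k)$ and $l'=l_{r+1}(k)$ are constant, $k<l$, and $0\le l'-l\le2^r$. On $\Omega_0$ the contribution of a block equals
\[
1_{\cA_l}\sum_{k\in\text{block}}1_{k<\theta}\,\Lambda_{k+1}R_k(w_{k+1,l}-w_{k+1,l'}).
\]
Condition on the increments of $Z$ after $t_l$, which are $\tilde\PP$-independent of $\cF_l$. The event $\cA_l$ and the test functions then become deterministic. By Lemma~\ref{lem:back} and~\eqref{eq:md}, the second moment of the block is at most $e^{CM}(2^r\tau)^2\eta^2$. Summing the $L^1$ norms over the blocks gives $e^{CM}\eta$ for each $r$. Since $r^*\le CM^2$,
\begin{equation}\label{eq:L1}
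\tilde\E\big[1_{\Omega_0}|\Lambda_n\mu_n(f)-\Gamma(f)|\big]\le e^{CM}\eta .
\end{equation}

\newP{Step 6. Normalization} Apply~\eqref{eq:L1} to $f$ and to the constant $1$, and use~\eqref{eq:good}. This gives
\begin{gather*}
\PP'(\Omega_0)=\tilde\E[1_{\Omega_0}\Gamma(1)]\ge1-\alpha/2-e^{CM}\eta,\\
\E_{\PP'}\big[1_{\Omega_0}|\mu_n(f)-\pi'(f)|\big]=\tilde\E\big[1_{\Omega_0}|\Gamma(1)\mu_n(f)-\Gamma(f)|\big]\le2e^{CM}\eta .
\end{gather*}
Combine these bounds with Markov's inequality, the total variation bound of Step 1, and~\eqref{eq:frozen}. For $0<s\le2$,
\[
\PP\big(|\mu_n(f)-\pi_{t_f}(f)|>s\big)\le\frac\alpha2+\frac{e^{CM}\eta}s .
\]
For $s>2$ the left side is zero. Taking $s=2e^{CM}\eta/\alpha$ proves~\eqref{eq:rate}.\qed

\end{document}
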